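\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\O{\Omega}
\def\G{\Gamma}
\def\cT{\mathcal{T}}
\def\cE{\mathcal{E}}
\def\cV{\mathcal{V}}
\def\cG{\mathcal{G}}
\DeclareMathOperator{\curl}{curl}

\begin{document}
\title{A Short Proof of the Crouzeix--Raviart Error Estimate for a Constrained Dirichlet Boundary Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Chowdhury and Garg discretized the box constrained Dirichlet boundary control problem for the Poisson equation on a convex polygon by Crouzeix--Raviart states and piecewise constant controls, and stated an $L_2$ error bound of order $h^{1/2}$ for the control. We give a short proof based on one discrete Green identity and one local averaging operator. For square integrable data and every shape regular triangulation with an odd number of boundary edges, the error is at most $C(\kappa h)^{1/2}$, where $\kappa$ is the ratio of $h$ to the length of the shortest boundary edge. This is the order $h^{1/2}$ when $\kappa$ is bounded, a condition which the original proof uses without listing it. A separate example shows that this order can fail on shape regular triangulations with unbounded $\kappa$.
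\end{abstract}

\noindent{\small{\bf Keywords:} Dirichlet boundary control, Crouzeix--Raviart element, control constraints, a priori error estimate}\\
{\small{\bf AMS subject classification:} 65N30, 65N15, 49M25}

\section{Introduction}

Let $\O\subset\mathbb{R}^2$ be a bounded convex polygon with boundary $\G$ and outer unit normal $n$. Given $f,y_d\in L_2(\O)$, $\alpha>0$ and real numbers $u_a<u_b$, the problem is to minimize
\begin{align}\label{cost}
J(y,u):=\frac12\int_\O|y-y_d|^2\,dx+\frac\alpha2\int_\G|u|^2\,ds
\end{align}
over $u\in U_{ad}:=\{u\in L_2(\G):u_a\le u\le u_b\text{ a.e.}\}$, where $-\Delta y=f$ in $\O$ and $y=u$ on $\G$. Since $u$ is only square integrable, the state equation is taken in the ultra weak sense \cite{CasasRaymond,May}: $y\in L_2(\O)$ satisfies
\begin{align}\label{ultra}
(y,\Delta\phi)=-(f,\phi)+\langle u,\partial_n\phi\rangle\quad\forall~\phi\in X:=H^2(\O)\cap H^1_0(\O).
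\end{align}
Here $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ are the inner products of $L_2(\O)$ and $L_2(\G)$.

Conforming discretizations of this problem are analyzed in \cite{CasasRaymond,May,AMPR}. Chowdhury and Garg \cite{CG} use Crouzeix--Raviart (CR) states and piecewise constant controls $u_h$. They penalize the continuous piecewise linear function $\tilde P_1u_h$ whose edge means are $u_h$; this function exists and is unique when the number of boundary edges is odd. Their main result \cite[Theorem 5.3]{CG} is the estimate
\begin{align}\label{target}
\|\bar u-\bar u_h\|_{L_2(\G)}\le Ch^{1/2}
\end{align}
for the optimal controls. Its proof passes through an enrichment operator, Raviart--Thomas interpolation, five superconvergence theorems, a bound for $\tilde P_1$, and a uniform $H^{1/2}(\G)$ bound for $\tilde P_1\bar u_h$. Chowdhury and Shallu \cite{CS} later treated the variant which penalizes $u_h$ itself, with $f=0$, and obtained an almost optimal order by means of $W^{1,2-\epsilon}$ estimates for harmonic liftings.

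The proof given here uses none of these tools. A discrete Green identity shows that the discrete control to state map converges in operator norm (Lemma \ref{lem:state}). We then test the discrete variational inequality once, with a local average of $\bar u$ (Theorem \ref{thm:main}). No estimate for $\tilde P_1$ and no regularity of $\bar u_h$ is needed. The finite element theory we quote is the textbook CR estimate for homogeneous boundary data and the scaled trace inequality.

One hypothesis needs comment. With $\kappa$ the ratio of $h$ to the length of the shortest boundary edge, we prove the bound $C(\kappa h)^{1/2}$, which is \eqref{target} for bounded $\kappa$. The mesh hypotheses listed in \cite{CG} are a minimum angle and the parity condition. However, the proofs of Theorems 4.4 and 5.2 there use the inverse inequality $\|v\|_{H^{1/2}(\G)}\le Ch^{-1/2}\|v\|_{L_2(\G)}$ for continuous piecewise linear $v$. Applied to hat functions on a shape regular mesh, this inequality forces $\kappa$ to be bounded. Theorem \ref{thm:counter} shows that \eqref{target} is false under the listed hypotheses alone, so the condition cannot simply be dropped. That example occupies Section \ref{sec:counter} and plays no part in the proof of the estimate.

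Several ingredients have earlier sources. The comparison of variational inequalities goes back to Falk \cite{Falk}, and we arrange it as in \cite[Theorem 3.2]{AMPR}. The averaging operator is Carstensen's \cite{Carstensen}; for its use with control constraints see \cite{RMV,Karkulik}. Analogues of Lemma \ref{lem:state} are known for conforming elements \cite{Berggren,ANP} and for mixed elements \cite{GHX}. The discrete Green identity appears, for the discrete adjoint state, in \cite[Lemma 3.3]{CS}. What we add is the observation that this identity gives the operator estimate at once, and that the operator estimate suffices, even though $\tilde P_1\bar u_h$ may violate the control bounds.

\section{Continuous Problem}

We write $\|\cdot\|$ and $\|\cdot\|_\G$ for the norms of $L_2(\O)$ and $L_2(\G)$. For an arc $\gamma\subseteq\G$ put
\begin{align*}
|v|_{1/2,\gamma}^2:=\int_\gamma\int_\gamma\frac{|v(x)-v(x')|^2}{|x-x'|^2}\,ds(x)\,ds(x'),
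\end{align*}
so that $H^{1/2}(\G)$ has the norm $(\|v\|_\G^2+|v|_{1/2,\G}^2)^{1/2}$. The notation $A\lesssim B$ means $A\le CB$, where $C$ depends only on $\O$, $\alpha$, $u_a$, $u_b$, upper bounds for $\|f\|$ and $\|y_d\|$, and the minimum angle $\rho$ of Section \ref{sec:prelim}.

\subsection{Optimality System}

Since $\O$ is convex, for each $g\in L_2(\O)$ there is a unique $\phi_g\in X$ with $-\Delta\phi_g=g$, and $\|\phi_g\|_{H^2(\O)}\lesssim\|g\|$ \cite{Grisvard}. By the trace theorem, the identity
\begin{align}\label{S}
(g,Su)=-\langle\partial_n\phi_g,u\rangle\quad\forall~g\in L_2(\O)
\end{align}
defines a bounded operator $S:L_2(\G)\to L_2(\O)$. The solution of \eqref{ultra} is $y=\phi_f+Su$. Thus \eqref{cost} is a continuous, strongly convex function of $u$ and has a unique minimizer $\bar u\in U_{ad}$. Set
\begin{align*}
\bar y:=\phi_f+S\bar u,\qquad\theta:=\phi_{\bar y-y_d},\qquad\mu:=\alpha\bar u-\partial_n\theta.
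\end{align*}
By \eqref{S}, $\mu$ is the gradient of the cost at $\bar u$:
\begin{align}\label{mu}
\langle\mu,v\rangle=\alpha\langle\bar u,v\rangle+(\bar y-y_d,Sv)\quad\forall~v\in L_2(\G).
\end{align}
The optimality condition is therefore
\begin{align}\label{VI}
\langle\mu,u-\bar u\rangle\ge0\quad\forall~u\in U_{ad}.
\end{align}

\subsection{Regularity of the Optimal Control}

The following fact is known (compare \cite{CasasRaymond}); we include a proof.

\begin{lemma}\label{lem:reg}
We have $\|\bar u\|_{H^{1/2}(\G)}+\|\mu\|_{H^{1/2}(\G)}\lesssim1$.
\end{lemma}
\begin{proof}
At each corner choose the vector $b$ with $b\cdot n=1$ for both adjacent normals, and interpolate linearly along the sides. Then $b$ is Lipschitz on $\G$ and $b\cdot n=1$. Since $\theta$ vanishes on $\G$, its gradient is normal there, so $\partial_n\theta=b\cdot\nabla\theta$. The trace theorem gives $\|\partial_n\theta\|_{H^{1/2}(\G)}\lesssim\|\theta\|_{H^2(\O)}\lesssim1$. By \eqref{VI}, $\bar u=\min\{u_b,\max\{u_a,\alpha^{-1}\partial_n\theta\}\}$, and truncation does not increase $|\cdot|_{1/2,\G}$.
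\end{proof}

\section{Preliminaries}\label{sec:prelim}

Let $\cT_h$ be a conforming triangulation of $\O$ whose angles are all at least $\rho>0$. Our notation is as follows.
\begin{itemize}
\item $h_T$ is the diameter of $T\in\cT_h$, and $h:=\max_Th_T$.
\item $\cE_h^b$ and $\cV_h^b$ are the sets of boundary edges and boundary vertices. An edge $e$ has length $|e|$ and midpoint $m_e$.
\item $\kappa:=h/\min_{e\in\cE_h^b}|e|\ge1$.
\item $V_h$ is the space of piecewise linear functions which are continuous at the midpoints of interior edges. Its subspace $V_h^0$ consists of those vanishing at the midpoints of boundary edges, and $W_h:=V_h\cap C(\bar\O)$.
\item $a_{pw}(v,w):=\sum_T\int_T\nabla v\cdot\nabla w\,dx$ and $\|v\|_h^2:=a_{pw}(v,v)$.
\item $U_h$ is the space of piecewise constants on $\G$, and $P_0$ is the $L_2(\G)$ projection onto it.
\item $V_1(\G)$ is the space of continuous piecewise linear functions on $\G$, with hat functions $\lambda_p$, $p\in\cV_h^b$.
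\end{itemize}

For $g\in L_2(\O)$ let $\phi_{g,h}\in V_h^0$ solve $a_{pw}(\phi_{g,h},v_h)=(g,v_h)$ for all $v_h\in V_h^0$. We quote two standard estimates \cite{CR,BS}, valid on shape regular meshes:
\begin{align}
\|\phi_g-\phi_{g,h}\|+\|\phi_g-\phi_{g,h}\|_h&\lesssim h\|g\|,\label{CRest}\\
\|v\|_{L_2(\partial T)}^2&\lesssim h_T^{-1}\|v\|_{L_2(T)}^2+h_T\|\nabla v\|_{L_2(T)}^2\quad\forall~v\in H^1(T).\label{trace}
\end{align}

\subsection{Averaging Operator}

For $v\in L_2(\G)$ define, following \cite{Carstensen},
\begin{align*}
Q_hv:=\sum_{p\in\cV_h^b}v_p\lambda_p,\qquad v_p:=\frac{\langle v,\lambda_p\rangle}{\langle1,\lambda_p\rangle}.
\end{align*}
Both $P_0$ and $Q_h$ take averages, so they map $U_{ad}$ into itself.

\begin{lemma}\label{lem:avg}
For $v,w\in H^{1/2}(\G)$,
\begin{align*}
\|v-P_0v\|_\G+\|v-Q_hv\|_\G\lesssim h^{1/2}|v|_{1/2,\G},\qquad|\langle w,v-Q_hv\rangle|\lesssim h\,|v|_{1/2,\G}|w|_{1/2,\G}.
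\end{align*}
\end{lemma}
\begin{proof}
On any arc $\gamma$,
\begin{align*}
\min_{c\in\mathbb{R}}\int_\gamma|v-c|^2=\frac1{2|\gamma|}\int_\gamma\int_\gamma|v(x)-v(x')|^2\le\frac{|\gamma|}2|v|_{1/2,\gamma}^2.
\end{align*}
Summing over the edges gives the bound for $P_0$. Since $v_p$ minimizes $c\mapsto\int_\G\lambda_p|v-c|^2$, summing over the supports of the $\lambda_p$ gives
\begin{align*}
E(v)^2:=\sum_p\int_\G\lambda_p|v-v_p|^2\le2h|v|_{1/2,\G}^2.
\end{align*}
Now $v-Q_hv=\sum_p\lambda_p(v-v_p)$, so $\|v-Q_hv\|_\G\le E(v)$ by convexity. Each summand has integral zero, so
\begin{equation*}
|\langle w,v-Q_hv\rangle|=\Big|\sum_p\int_\G\lambda_p(v-v_p)(w-w_p)\Big|\le E(v)E(w).\qedhere
\end{equation*}
\end{proof}

\section{Crouzeix--Raviart Analysis of the State Equation}

For $u\in L_2(\G)$ let $S_hu\in V_h$ be the unique function with
\begin{align}\label{Sh}
(S_hu)(m_e)=(P_0u)|_e\quad\forall~e\in\cE_h^b,\qquad a_{pw}(S_hu,v_h)=0\quad\forall~v_h\in V_h^0.
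\end{align}
Note that $S_h=S_hP_0$.

\begin{lemma}\label{lem:state}
For all $u\in L_2(\G)$ we have $\|S_hu-Su\|\lesssim(\kappa h)^{1/2}\|u\|_\G$.
\end{lemma}
\begin{proof}
Let $w\in V_h$ agree with $S_hu$ at the midpoints of boundary edges and vanish at all other midpoints. The edge midpoint rule is exact for quadratics, and $|T|\le h|e|/2$ for each edge $e$ of $T$. Hence $\|w\|^2\le h\|u\|_\G^2$.

Let $g\in L_2(\O)$. Since $S_hu-w\in V_h^0$, the definitions of $\phi_{g,h}$ and $S_h$ give
\begin{align*}
(g,S_hu-w)=a_{pw}(\phi_{g,h},S_hu-w)=-a_{pw}(\phi_{g,h},w)=-\langle\partial_n\phi_{g,h},u\rangle.
\end{align*}
The last step is integration by parts on each triangle: $\nabla\phi_{g,h}$ is constant there, and $w$ has mean zero on interior edges and the same mean as $u$ on boundary edges. Subtracting \eqref{S}, we obtain
\begin{align}\label{green}
(g,S_hu-Su)=(g,w)+\langle\partial_n(\phi_g-\phi_{g,h}),u\rangle.
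\end{align}
A triangle with an edge on $\G$ has $h_T\ge h/\kappa$. So \eqref{trace} and \eqref{CRest} yield
\begin{align*}
\|\partial_n(\phi_g-\phi_{g,h})\|_\G^2\lesssim\frac\kappa h\|\phi_g-\phi_{g,h}\|_h^2+h\|\phi_g\|_{H^2(\O)}^2\lesssim\kappa h\|g\|^2.
\end{align*}
Take $g=S_hu-Su$ in \eqref{green}.
\end{proof}

\section{Discrete Control Problem and Error Estimate}

Assume that the number of boundary edges is odd. A function in $V_1(\G)$ with zero edge means has alternating nodal values and therefore vanishes. As the dimensions agree, $P_0:V_1(\G)\to U_h$ has an inverse $\tilde P_1$. The discrete problem of \cite{CG} is to minimize
\begin{align}\label{disc}
J_h(y_h,u_h):=\frac12\|y_h-y_d\|^2+\frac\alpha2\|\tilde P_1u_h\|_\G^2\quad\text{over }u_h\in U_{h,ad}:=U_h\cap U_{ad}.
\end{align}
The state is $y_h=\phi_{f,h}+y_{0,h}+\tilde z_h$. Here $\tilde z_h\in W_h$ equals $\tilde P_1u_h$ on $\G$ and vanishes at interior vertices, and $y_{0,h}\in V_h^0$ solves $a_{pw}(y_{0,h}+\tilde z_h,v_h)=0$ for all $v_h\in V_h^0$. Since $\tilde z_h(m_e)=u_h|_e$ on boundary edges, this says that $y_h=\phi_{f,h}+S_hu_h$.

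We take $z_h=\tilde P_1u_h$ as the unknown. Then \eqref{disc} becomes the minimization of
\begin{align*}
j_h(z_h):=\frac12\|\phi_{f,h}+S_hz_h-y_d\|^2+\frac\alpha2\|z_h\|_\G^2\quad\text{over }Z_h:=\{z_h\in V_1(\G):P_0z_h\in U_{ad}\}.
\end{align*}
The set $Z_h$ is nonempty, closed and convex, so there is a unique minimizer $\bar z_h$. The discrete optimal control and state are $\bar u_h=P_0\bar z_h$ and $\bar y_h=\phi_{f,h}+S_h\bar z_h$, and
\begin{align}\label{VIh}
(\bar y_h-y_d,S_h(z_h-\bar z_h))+\alpha\langle\bar z_h,z_h-\bar z_h\rangle\ge0\quad\forall~z_h\in Z_h.
\end{align}

\begin{theorem}\label{thm:main}
Let $\cT_h$ have all angles at least $\rho$ and an odd number of boundary edges. Then
\begin{align*}
\|\bar u-\bar u_h\|_\G+\|\bar u-\tilde P_1\bar u_h\|_\G+\|\bar y-\bar y_h\|\lesssim(\kappa h)^{1/2}.
\end{align*}
In particular, \eqref{target} holds on every family of such triangulations on which $\kappa$ is bounded.
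\end{theorem}
\begin{proof}
Put $\varepsilon:=(\kappa h)^{1/2}\ge h^{1/2}$ and
\begin{align*}
z_h:=Q_h\bar u\in Z_h,\qquad d_h:=z_h-\bar z_h,\qquad\hat y_h:=\phi_{f,h}+S_hz_h=\bar y_h+S_hd_h.
\end{align*}
We have $\hat y_h-\bar y=(\phi_{f,h}-\phi_f)+(S_h-S)z_h+S(z_h-\bar u)$. So \eqref{CRest} and Lemmas \ref{lem:reg}, \ref{lem:avg} and \ref{lem:state} give
\begin{align}\label{approx}
\|z_h-\bar u\|_\G+\|\hat y_h-\bar y\|\lesssim\varepsilon.
\end{align}
By \eqref{VIh} and then \eqref{mu},
\begin{align*}
\alpha\|d_h\|_\G^2+\|S_hd_h\|^2&\le\alpha\langle z_h,d_h\rangle+(\hat y_h-y_d,S_hd_h)\\
&=\langle\mu,d_h\rangle+\alpha\langle z_h-\bar u,d_h\rangle+(\hat y_h-\bar y,S_hd_h)+(\bar y-y_d,(S_h-S)d_h).
\end{align*}
The last three terms are $\lesssim\varepsilon(\|d_h\|_\G+\|S_hd_h\|)$, by \eqref{approx} and Lemma \ref{lem:state}. For the first term we use $\bar u_h=P_0\bar z_h$ and the orthogonality of $P_0$ to write
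\begin{align*}
\langle\mu,d_h\rangle=\langle\mu,Q_h\bar u-\bar u\rangle+\langle\mu,\bar u-\bar u_h\rangle+\langle P_0\mu-\mu,\bar z_h-P_0\bar u\rangle.
\end{align*}
On the right, the first term is $\lesssim h$ by Lemma \ref{lem:avg}. The second is nonpositive by \eqref{VI}. The third is $\lesssim h^{1/2}(\|d_h\|_\G+h^{1/2})$, by Lemma \ref{lem:avg} and $\bar z_h-P_0\bar u=(Q_h\bar u-P_0\bar u)-d_h$. Altogether,
\begin{align*}
\|d_h\|_\G^2+\|S_hd_h\|^2\lesssim\varepsilon^2+\varepsilon(\|d_h\|_\G+\|S_hd_h\|),
\end{align*}
and hence $\|d_h\|_\G+\|S_hd_h\|\lesssim\varepsilon$. With \eqref{approx} this bounds $\bar u-\bar z_h$ and $\bar y-\bar y_h$. Finally, $\bar u-\bar u_h=(\bar u-P_0\bar u)+P_0(\bar u-\bar z_h)$.
\end{proof}

\begin{remark}
The uniform $H^{1/2}(\G)$ bound of \cite{CG} is now a consequence. Let $\zeta_h\in V_1(\G)$ be the trace of the Scott--Zhang interpolant \cite{SZ} of an $H^1(\O)$ extension of $\bar u$. Then $\|\zeta_h\|_{H^{1/2}(\G)}\lesssim1$ and $\|\bar u-\zeta_h\|_\G\lesssim h^{1/2}$. The inverse inequality gives
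\begin{align*}
\|\tilde P_1\bar u_h\|_{H^{1/2}(\G)}\lesssim1+(\kappa/h)^{1/2}\|\bar z_h-\zeta_h\|_\G\lesssim\kappa.
\end{align*}
\end{remark}

\begin{remark}
It matters that the proof avoids the norm of $\tilde P_1$. Contrary to \cite[Section 4]{CG}, this norm is not bounded. If $\G$ is divided into an odd number $m$ of equal edges, the function with nodal values $(-1)^i(m-2i)$, $0\le i\le m$, has edge means $\pm1$ and $L_2(\G)$ norm of order $m$.
\end{remark}

\begin{remark}
Parity serves only to define $\tilde P_1$; the problem on $Z_h$ and its error estimate do not need it. Also, with $U_{h,ad}$ and $P_0$ in place of $Z_h$ and $Q_h$, the same proof gives the bound $C(\kappa h)^{1/2}$ for the scheme of \cite{CS}, because $\langle\mu,P_0\bar u-\bar u\rangle=\langle\mu-P_0\mu,P_0\bar u-\bar u\rangle\lesssim h$.
\end{remark}

\section{Shape Regularity Alone Is Not Sufficient}\label{sec:counter}

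This section is not needed for Theorem \ref{thm:main}. It shows that the factor involving $\kappa$ cannot be omitted there.

\begin{theorem}\label{thm:counter}
Let $\O=(0,1)^2$, $f=0$, $\alpha=1$ and $-u_a=u_b=1$. There exist $y_d\in L_2(\O)$, $\rho>0$ and a sequence of triangulations, each with all angles at least $\rho$ and an odd number of boundary edges, along which $h\to0$ and $h^{-1/2}\|\bar u-\bar u_h\|_\G\to\infty$.
\end{theorem}

The idea is that a self-similar mesh with flat triangles carries a discrete harmonic function with a spurious singularity, much as in Meyers' example for anisotropic coefficients \cite{Meyers}.

\subsection{The Triangulations}

Fix $t=9/10$ and put $\sigma:=(t+t^{-1})/2\in(1,5/4)$ and $F(\omega):=1+\frac49(\sigma^2-1)(5\cos\omega-4)$. Then $F>0$ on $[0,\pi/2]$ and $F(0)<\sigma$. By the intermediate value theorem there is $\beta\in(0,\pi/2)$ with
\begin{align}\label{beta}
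F(\beta)^2-\sigma^2+F(\beta)F(\pi/2-\beta)\tan\beta=0.
\end{align}

Let $K\ge4$. Draw five rays from the origin at the angles $0,\beta,\pi/2,\pi-\beta,\pi$, numbered $j=0,\dots,4$. On ray $j$ place a vertex of \emph{level} $i$ at distance $2^{-i}$ from the origin, for each $0\le i\le K$ with $i\equiv j\pmod2$. Each of the four sectors then has one vertex $p_i$ of each level on its sides. Fill it with the triangles $p_{i-1}p_ip_{i+1}$, $1\le i<K$, and the triangle formed by $p_{K-1}$, $p_K$ and the origin. We call this mesh the \emph{fan}. Its outline does not depend on $K$.

For odd $N\ge3$, divide $\O$ into $N^2$ equal squares, and let $D$ be the bottom row. Cut each square outside $D$ along a diagonal. In each square $R\subset D$ place a copy of the fan, scaled by $1/(4N)$ and centred at the midpoint of the bottom side. The rest of $R$ is a polygon with nine vertices, which we triangulate by diagonals in a fixed way. Call the result $\cT_{N,K}$.

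Only finitely many shapes of triangles occur, so the angles are bounded below independently of $N$ and $K$. Each fan adds an odd number of boundary vertices, so the number of boundary edges is odd. Moreover $h=\sqrt2/N$ and $\kappa\lesssim2^K$.

For even $k$ with $2\le k\le K-2$, let $\lambda_R\in V_1(\G)$ be the hat function of the vertex of level $k$ on ray $0$ in $R$.

\begin{lemma}\label{lem:fan}
There is an integer $\ell\ge2$ such that the following holds for all even $k\ge2$ and odd $N\ge3$. On $\cT_{N,k+\ell}$, let $z=\sum_{R\in\cG}\lambda_R$, where $\cG$ is a set of at least $N/2$ squares of $D$. Then $\|z\|_\G^2\lesssim2^{-k}$ and $\|S_hz\|_{L_2(D)}\gtrsim h^{1/2}t^k$.
\end{lemma}
\begin{proof}
The first bound is clear. For the second, let $K\ge k+2$ and $R\in\cG$. Put
\begin{align*}
(c_0,\dots,c_4):=(\sigma,F(\beta),0,-F(\beta),-\sigma).
\end{align*}
Let $\psi\in W_h$ take the value $c_jt^i$ at the vertex of level $i$ on ray $j$ in $R$, and vanish at all other vertices. Write $r_p:=a_{pw}(\psi,\Lambda_p)$, where $\Lambda_p$ is the nodal basis of $W_h$.

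In a sector of opening $\omega$, the angles of $p_{i-1}p_ip_{i+1}$ at these three vertices have the cotangents
\begin{align*}
\frac{2-\cos\omega}{\sin\omega},\qquad\frac{4-5\cos\omega}{3\sin\omega},\qquad\frac{\cos\omega-1/2}{\sin\omega}.
\end{align*}
By the cotangent formula for the stiffness matrix, the sector gives the weight $3/(4\sin\omega)$ to the edges $p_ip_{i\pm1}$ and the weight $(4-5\cos\omega)/(6\sin\omega)$ to the edges $p_ip_{i\pm2}$, for $2\le i\le K-2$. If $p_i$ lies on ray $j$ and the other side of the sector is ray $j'$, the contribution of the sector to $r_{p_i}$ is therefore
\begin{align*}
\frac{3t^i}{2\sin\omega}\big(F(\omega)c_j-\sigma c_{j'}\big).
\end{align*}
Hence $r_p=0$ at the levels $2,\dots,K-2$. On rays $0$, $2$ and $4$ this follows from the choice of the $c_j$, and on rays $1$ and $3$ from \eqref{beta}.

The remaining vertices in $R$ form two groups. The inner group consists of the centre and the levels $K-1$ and $K$. There $|r_p|\lesssim t^K$, and the $r_p$ sum to zero by odd symmetry. The outer group consists of the nine vertices of the remaining polygon. There $|r_p|\lesssim1$, and the $r_p$ sum to zero because $a_{pw}(\psi,1)=0$. Outside $R$ we have $r_p=0$.

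Let $v=S_hz$. Testing \eqref{Sh} with the CR basis functions shows that the piecewise gradient of $v$ has continuous normal components. It therefore equals $\curl\chi=(\partial_2\chi,-\partial_1\chi)$ for some $\chi\in W_h$, as in \cite{AF}. Let $\partial_\tau$ be the counterclockwise derivative along $\G$. Integration by parts on each triangle gives
\begin{align*}
\sum_pr_p\chi(p)=\sum_T\int_T\curl\psi\cdot\nabla v\,dx=\langle\partial_\tau\psi,z\rangle=\frac\sigma2(t^{-2}-t^2)\,t^k.
\end{align*}
On the left we may subtract a constant from $\chi$ in each group. The oscillation of $\chi$ on a triangle $T$ is $\lesssim\|\nabla v\|_{L_2(T)}$. The inner group is connected by four triangles. The outer group is connected by seven triangles of diameter comparable to $h$, on which $\|\nabla v\|_{L_2(T)}\lesssim h^{-1}\|v\|_{L_2(T)}$. Consequently
\begin{align*}
t^{2k}\lesssim h^{-2}\|v\|_{L_2(R)}^2+t^{2K}\sum_{T\subset R}\|\nabla v\|_{L_2(T)}^2.
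\end{align*}
By \eqref{Sh}, the energy of $v$ is at most that of the function in $W_h$ which equals $z$ on $\G$ and vanishes at interior vertices. So $\|v\|_h^2\lesssim N$. Summing over $\cG$, we get
\begin{align*}
Nt^{2k}\lesssim h^{-2}\|v\|_{L_2(D)}^2+Nt^{2K},
\end{align*}
with a constant independent of $N$, $k$ and $K$. For $K=k+\ell$ with $\ell$ large and fixed, the last term is absorbed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}

Since $\|\bar u-\bar u_h\|_\G\le4$, it suffices to find $y_d$ for which $h^{-1/2}\|\bar u-\bar u_h\|_\G$ is unbounded over the meshes $\cT_{N,k+\ell}$. Suppose that it is bounded for every $y_d$.

Adding the variational inequalities for two desired states $y_d^0$ and $y_d^1=y_d^0+g$ gives
\begin{align}\label{lip}
\|\bar u^1-\bar u^0\|_\G\le\|S^*g\|_\G,\qquad\|\bar z_h^1-\bar z_h^0\|_\G\le\|S_h^*g\|_\G,
\end{align}
where the star denotes the adjoint. So $\bar u$ and $\bar u_h$ depend continuously on $y_d$. Also $\bar u=0$ when $y_d=0$. By Baire's theorem there are $M,\delta>0$ and $y_d^0$ with $\|\bar u^0\|_\G<1/10$ such that, on all these meshes,
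\begin{align}\label{baire}
\|\bar u-\bar u_h\|_\G\le Mh^{1/2}\quad\text{whenever }\|y_d-y_d^0\|\le\delta.
\end{align}
Below, constants may depend on $M$ and $\delta$ but not on $k$ or $N$. We fix $k$ and take $N$ large.

Let $\cG$ be the set of squares $R\subset D$ such that $|\bar u_h^0|\le1/2$ on the support of $\lambda_R$. The union of the supports of all the $\lambda_R$ is a $1/N$-periodic subset of the bottom side, with measure independent of $N$. Since $\bar u_h^0\to\bar u^0$ in $L_2(\G)$, the mean of $|\bar u_h^0|^2$ over this union tends to the mean of $|\bar u^0|^2$ over the bottom side, which is less than $1/100$. Each support consists of two edges with length ratio $4$, so for $R\notin\cG$ the mean over it exceeds $1/20$. Thus $\cG$ has at least $N/2$ elements for large $N$.

Take $z$ from Lemma \ref{lem:fan}. Let $g$ be $S_hz$ on $D$ and zero elsewhere, rescaled so that $\|g\|=\delta$, and put $y_d^1=y_d^0+g$. We estimate
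\begin{align*}
I:=(g,S_h(\bar z_h^1-\bar z_h^0))=\langle S_h^*g,\bar u_h^1-\bar u_h^0\rangle
\end{align*}
from both sides.

\emph{Upper bound.} Poincar\'e's inequality in the strip $D$ gives $\|\nabla\phi_g\|^2=(g,\phi_g)\lesssim h\|\nabla\phi_g\|$. By \eqref{S} and the multiplicative trace inequality \cite[Theorem 1.6.6]{BS},
\begin{align*}
\|S^*g\|_\G^2=\|\partial_n\phi_g\|_\G^2\lesssim\|\nabla\phi_g\|\,\|\phi_g\|_{H^2(\O)}\lesssim h.
\end{align*}
Hence $\|S_h^*g\|_\G\lesssim(2^kh)^{1/2}$ by Lemma \ref{lem:state}, and $\|\bar u_h^1-\bar u_h^0\|_\G\lesssim h^{1/2}$ by \eqref{lip} and \eqref{baire}. So $I\lesssim2^{k/2}h$.

\emph{Lower bound.} Let $j_h^0$ and $j_h^1$ be the two discrete costs. They satisfy $j_h^1=j_h^0-(g,S_h\,\cdot\,)+\text{const}$. For $|s|\le1/2$ we have $\bar z_h^0+sz\in Z_h$, so the derivative of $j_h^0$ at $\bar z_h^0$ in the direction $z$ vanishes. The inequalities $j_h^1(\bar z_h^1)\le j_h^1(\bar z_h^0+sz)$ and $j_h^0(\bar z_h^0)\le j_h^0(\bar z_h^1)$ then give
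\begin{align*}
I\ge s(g,S_hz)-\frac{s^2}2\big(\|z\|_\G^2+\|S_hz\|^2\big).
\end{align*}
Once $2^kh\le1$, Lemma \ref{lem:state} gives $\|S_hz\|\lesssim\|z\|_\G$. By Lemma \ref{lem:fan} there are then $c,C>0$ with $I\ge csh^{1/2}t^k-Cs^22^{-k}$ for $0\le s\le1/2$. The choice $s=ch^{1/2}(2t)^k/(2C)$ is allowed for large $N$ and gives $I\gtrsim(2t^2)^kh$.

Thus $(2t^2)^k\lesssim2^{k/2}$ for all even $k\ge2$. This is impossible, since $2t^2=1.62>\sqrt2$.\qed

\begin{thebibliography}{99}
\small
\bibitem{AMPR} T. Apel, M. Mateos, J. Pfefferer and A. R\"osch, Error estimates for Dirichlet control problems in polygonal domains: quasi-uniform meshes, \emph{Math. Control Relat. Fields} 8 (2018), 217--245. Theorem number as in arXiv:1704.08843.
\bibitem{ANP} T. Apel, S. Nicaise and J. Pfefferer, Discretization of the Poisson equation with non-smooth data and emphasis on non-convex domains, \emph{Numer. Methods Partial Differential Equations} 32 (2016), 1433--1454.
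\bibitem{AF} D. N. Arnold and R. S. Falk, A uniformly accurate finite element method for the Reissner--Mindlin plate, \emph{SIAM J. Numer. Anal.} 26 (1989), 1276--1290.
\bibitem{Berggren} M. Berggren, Approximations of very weak solutions to boundary-value problems, \emph{SIAM J. Numer. Anal.} 42 (2004), 860--877.
\bibitem{BS} S. C. Brenner and L. R. Scott, \emph{The Mathematical Theory of Finite Element Methods}, 3rd ed., Springer, 2008.
\bibitem{Carstensen} C. Carstensen, Quasi-interpolation and a posteriori error analysis in finite element methods, \emph{M2AN Math. Model. Numer. Anal.} 33 (1999), 1187--1202.
\bibitem{CasasRaymond} E. Casas and J.-P. Raymond, Error estimates for the numerical approximation of Dirichlet boundary control for semilinear elliptic equations, \emph{SIAM J. Control Optim.} 45 (2006), 1586--1611.
\bibitem{CG} S. Chowdhury and D. Garg, Non-conforming finite element method for constrained Dirichlet boundary control problem, arXiv:2402.06507 (2024).
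\bibitem{CS} S. Chowdhury and Shallu, Crouzeix--Raviart finite element approximation of Dirichlet boundary control problems with piecewise constant controls, arXiv:2604.17315 (2026).
\bibitem{CR} M. Crouzeix and P.-A. Raviart, Conforming and nonconforming finite element methods for solving the stationary Stokes equations I, \emph{RAIRO} 7 (1973), 33--75.
\bibitem{RMV} J. C. de los Reyes, C. Meyer and B. Vexler, Finite element error analysis for state-constrained optimal control of the Stokes equations, \emph{Control Cybernet.} 37 (2008), 251--284.
\bibitem{Falk} R. S. Falk, Approximation of a class of optimal control problems with order of convergence estimates, \emph{J. Math. Anal. Appl.} 44 (1973), 28--47.
\bibitem{GHX} H. Gao, Y. Huang and W. Xie, Analysis of a mixed finite element method for Poisson's equation with rough boundary data, arXiv:2507.00697 (2025).
\bibitem{Grisvard} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.
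\bibitem{Karkulik} M. Karkulik, A finite element method for elliptic Dirichlet boundary control problems, \emph{Comput. Methods Appl. Math.} 20 (2020), 827--843.
\bibitem{May} S. May, R. Rannacher and B. Vexler, Error analysis for a finite element approximation of elliptic Dirichlet boundary control problems, \emph{SIAM J. Control Optim.} 51 (2013), 2585--2611.
\bibitem{Meyers} N. G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, \emph{Ann. Scuola Norm. Sup. Pisa} (3) 17 (1963), 189--206.
\bibitem{SZ} L. R. Scott and S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, \emph{Math. Comp.} 54 (1990), 483--493.
\end{thebibliography}
\end{document}
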